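# A bound on the number of switchings in optimal control of analytic hybrid systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-driven procedures for optimal control of hybrid systems assume that trajectories switch finitely many times. We prove this for the local minimizers of a class of real analytic problems with one switching surface that satisfies Filippov's uniqueness condition. The control is unconstrained and has a positive definite quadratic cost. It is absent from the first derivative of the switching function and, at tangency points, present in the second. The endpoint cost need only be locally Lipschitz. The number of switchings is bounded uniformly over local minimizers with trajectories in a compact set and controls bounded in $L^2$, and these controls are piecewise analytic. No transversality or second order sufficient condition is assumed. The result applies to systems with nonlinear inputs whose rates are penalized, provided the inputs affect the normal velocity at tangency points. It fails if the control first appears in the third derivative of the switching function.

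## 1. Introduction

Pytlak and Suski [1, 2] solve optimal control problems with sliding modes by integrating the system and adjoint equations from one switching time to the next. Such a procedure can follow an optimal trajectory only if that trajectory consists of finitely many smooth arcs. In this paper we derive this property from optimality.

Consider the hybrid system
$$
x'=f^1(x)+B(x)u\ \text{ if } g(x)<0,\qquad x'=f^2(x)+B(x)u\ \text{ if } g(x)>0, \tag{1.1}
$$
in an open set $\Omega\subset\mathbb R^n$, with $x(t_0)=x_0$. On $\Sigma=\{g=0\}$ the velocity is a convex combination of the two right-hand sides [3]. We minimize
$$
\bar F(u)=\phi(x(t_f))+\int_{t_0}^{t_f}L(x,u)\,dt,\qquad L=\tfrac12u^TR(x)u+l_1(x)^Tu+l_0(x),
$$
over $u\in L^2([t_0,t_f];\mathbb R^{n_u})$, under the following hypotheses.

**(H1)** $g,B,R,l_1,l_0$ are real analytic. The fields $f^1,f^2$ are real analytic near $\{g\le0\}$ and $\{g\ge0\}$ respectively. $R$ is positive definite, $\phi$ is locally Lipschitz, and $g_xB\equiv0$.

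**(H2)** At every point of $\Sigma$, $g_xf^1>0$ or $g_xf^2<0$.

**(H3)** At every *tangency point*, that is, a point of $\Sigma$ where $g_xf^i=0$ for some $i$, we have $(g_xf^i)_xB\ne0$.

An *arc* is a time interval in whose interior the trajectory stays in one of four modes:

- $g<0$;
- $g>0$;
- sliding, with $g=0$ and $g_xf^1>0>g_xf^2$;
- motion along tangency points.

**Theorem 1.1.** *Assume (H1)–(H3). For every compact $\Omega_0\subset\Omega$ and $M>0$ there are $N$ and $C$ with the following property. Let $u$ be an $L^2$-local minimizer, for any $x_0$, with $\|u\|_{L^2}\le M$ and with trajectory in $\Omega_0$. Then $[t_0,t_f]$ splits into at most $N$ arcs. On each of them $u$ extends holomorphically to the complex $1/C$-neighborhood of the arc, with $|u|\le C$ there.*

Endpoint constraints may be included through the exact penalty function of [2], which is locally Lipschitz. The form (1.1) also covers general Filippov control systems once the input rate is penalized: take $(x,w)$ as the state and $u=w'$ as the control.

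**Corollary 1.2.** *Let $x'=F^1(x,w)$ for $g(x)<0$ and $x'=F^2(x,w)$ for $g(x)>0$, with $F^i,g$ analytic. Suppose that on $\Sigma$ we have $g_xF^1>0$ or $g_xF^2<0$, and that $g_xF^i=0$ implies $g_xF^i_w\ne0$. Let $l$ be analytic, $\phi$ locally Lipschitz and $\rho_0>0$. Then the $H^1$-local minimizers of*
$$\phi(x(t_f))+\int_{t_0}^{t_f}\big(l(x,w)+\rho_0|w'|^2\big)dt$$
*are piecewise analytic. Their number of arcs is bounded uniformly when $(x,w)$ stays in a compact set and $\|w'\|_{L^2}\le M$.*

A bound on the number of switchings is a hypothesis in [2], and finiteness is assumed in the switch detection method of [4]. Barles, Briani and Trélat [5] assume it too, and remark that they know no sufficient condition for it in hybrid optimal control. In [6] chattering is removed by a total variation penalty.

Finiteness theorems for uncontrolled systems [7, 8] do not settle the question. An optimal control is a priori only measurable, and the first order conditions have solutions with arbitrarily many switchings (Example 3). The closest result we know is that of Albrecht and Berg [9] on geodesics around an analytic obstacle. There the normal velocity can be chosen freely, whereas here it cannot. Robbins [10] found infinitely many contacts for a third order state constraint, and Example 4 adapts his solution.

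We use two known ideas. One is the stabilization of ideals of Lie derivatives. The other is to limit switchings by the index of the second variation, as in [11]. The main step shows that, between rapid stick–slip transitions, a scaling symmetry produces directions of negative second variation.

Section 2 reduces the theorem to a count near tangency points. Section 3 derives adjoint equations and a second order condition without assuming finiteness. Section 4 carries out the count. Sections 5 and 6 give consequences and examples.

## 2. Reduction near a tangency point

We fix a minimizer as in Theorem 1.1. The constants $C$, and those in $O(\cdot)$, depend only on the data, $\Omega_0$ and $M$.

**Lemma 2.1.** *If $\Delta=|\tilde x(s)-x(s)|+\|\tilde u-u\|_{L^1}\le1/C$, the solution $\tilde x$ for the control $\tilde u$ exists on $[s,t_f]$, is unique, and satisfies $|\tilde x-x|\le C\Delta$. This holds for any pair $(x,u)$ obeying the bounds of Theorem 1.1.*

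*Proof.* Local existence is standard [3]. Since $x$ is uniformly Hölder continuous, it suffices to prove the estimate locally and apply it a bounded number of times. Away from $\Sigma$ it is classical. By (H2) there are two cases near a point of $\Sigma$.

If $g_x(f^1-f^2)>0$, choose coordinates in which $\Sigma=\{x_1=0\}$ and $f^1-f^2=2e_1$. The discontinuous term is then $-\operatorname{sign}(x_1)e_1$. It does not increase the distance between solutions, so Gronwall's inequality applies.

Otherwise $g_xf^1$ and $g_xf^2$ have the same strict sign. Two solutions then lie on different sides only during one interval, whose length is at most $C$ times their distance at its beginning. Gronwall's inequality applies again. ∎

Let $V$ be the cost of continuing from a given state at time $t_2$ with the fixed control $u$. By Lemma 2.1, applied in a slightly larger compact set, $V$ is $C$-Lipschitz near $x(t_2)$. The restriction of $u$ to $I=[t_1,t_2]$ locally minimizes $\int_IL\,dt+V(x(t_2))$.

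The next lemma is a multiplier rule with an index bound, in the manner of Arutyunov [12].

**Lemma 2.2.** *Let $(\Phi_0,\Phi_1)$, with values in $\mathbb R\times\mathbb R^j$, be a $C^2$ function of finitely many parameters $(\zeta,\theta)$. Let $V$ be $C$-Lipschitz. Suppose that $0$ locally minimizes $\Phi_0+V\circ\Phi_1$ subject to $\zeta\ge0$. Then for some $|\lambda|\le C$ the function $\mathcal L=\Phi_0+\lambda\cdot\Phi_1$ satisfies $\mathcal L_\zeta(0)\ge0$ and $\mathcal L_\theta(0)=0$, and $\mathcal L_{\theta\theta}(0)$ has at most $j$ negative eigenvalues.*

*Proof.* Let $V_i$ be mollifications of $V$. Minimize $\Phi_0+V_i\circ\Phi_1+|(\zeta,\theta)|^4$ over the admissible part of a small closed ball. The minimizers tend to $0$. Let $\lambda_i$ be the corresponding gradients of $V_i$.

At the $i$th minimizer, $\Phi_0+\lambda_i\cdot\Phi_1+|(\zeta,\theta)|^4$ satisfies the first order conditions. Its Hessian in $\theta$ is nonnegative on $\ker(\Phi_1)_\theta$, which has codimension at most $j$. The assertions follow along a subsequence $\lambda_i\to\lambda$. ∎

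Consider a compact interval inside an arc of one of the first three modes. Since $g_xB=0$, the mode persists under small changes of the control, and the dynamics is analytic and affine in $u$. Lemma 2.2 gives an adjoint variable $|p|\le C$ with $u=R^{-1}(B^Tp-l_1)$. Thus $(x,p)$ solves an analytic equation and stays in a fixed compact set. Cauchy's theorem gives the holomorphic extension claimed in Theorem 1.1 on these arcs.

Divide $[t_0,t_f]$ into intervals of length at most $\delta$, where $\delta$ will be chosen last. On each of them the trajectory stays in one of finitely many fixed small neighborhoods. Near a point which is not a tangency point it has at most two arcs.

Near a tangency point we may assume by symmetry that $g_xf^2$ is small and $g_xf^1>0$. Call $t$ a *tangency time* if $g=g_xf^2=0$ at $x(t)$. An interval without tangency times has at most three arcs: $g<0$, then $g>0$, then sliding. It remains to study the interval $I=[t_1,t_2]$ between the first and the last tangency time, where $0<|I|\le\delta$.

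Put $E=(f^1-f^2)/g_x(f^1-f^2)$. On $I$ the system is equivalent to
$$x'=f^2+Bu+\xi E,\qquad g\ge0,\quad \xi\ge0,\quad \xi g=0.$$
By (H3), $g_xf^2$ is one of a system of $n-1$ analytic coordinates on $\Sigma$. Extend these coordinates as first integrals of $E$, and call the extension of that one $\eta_0$. Then $g_xf^2=\eta_0+k_0g$ with $k_0$ analytic.

Add a state $\mu$ with $\mu'=-k_0\mu$ and $\mu(t_1)=1$, and set
$$v=\mu g,\qquad \eta=\mu\eta_0 .$$
Let $y\in\mathbb R^{n-1}$ consist of $\mu$ and the other first integrals. Then $v'=\eta+\mu\xi$, and $\xi$ occurs in no other equation. By (H3) we may take $r=\eta'$ as one control component. Completing squares in the remaining components $\omega$, we obtain
$$
v(t)=\max_{t_1\le s\le t}\int_s^t\eta,\qquad \eta'=r,\qquad y'=Y(v,\eta,y,r,\omega), \tag{2.1}
$$
$$L=\tfrac12mr^2+m_1r+m_0+\tfrac12|\omega|^2 .$$
Here $Y$ is affine in $(r,\omega)$, all coefficients are analytic in $(v,\eta,y)$, and $m\ge1/C$. The first equation in (2.1) is the reflection formula. It implies $v'\ge\eta$ and $|v'|\le|\eta|$.

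The tangency times are those with $v=\eta=0$. A component $(a,c)$ of their complement in $I$ is called a *cycle*. If $v$ vanishes at a point of a cycle, then $\eta<0$ there and $v$ stays zero until $c$. Hence a cycle has a *free part* $(a,b)$, where $v>0$ and $v'=\eta$, followed by a *sliding part*, where $v=0$ and $\eta<0$. The cycle is *free* if $b=c$, *sliding* if $b=a$, and *mixed* otherwise. In a mixed cycle $\eta(b)<0$.

**Proposition 2.3.** *If $\delta$ is small enough, the number of cycles in $I$ is bounded by a constant depending only on the data, $\Omega_0$ and $M$.*

## 3. Adjoint equations and the second variation

Put $G=L-p\cdot Y$. For $\lambda\in\mathbb R^{n-1}$, let $p$ solve $p'=G_y$, $p(t_2)=-\lambda$, along the minimizer. For any change $\Delta$ of $(v,\eta,r,\omega)$, with $y$ recomputed from its equation, the functional $\mathcal L=\int_IL\,dt+\lambda\cdot y(t_2)$ satisfies
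$$\Delta\mathcal L=\int_I(\Delta G-G_y\Delta y)\,dt. \tag{3.1}$$

We use four kinds of variations, with small parameters $\theta\in\mathbb R$ and $\zeta\ge0$.

* **(V1)** Add $\theta\omega_1$ to $\omega$, with $\omega_1$ smooth.
* **(V2)** Add $\zeta\chi$ to $\eta$, with $\chi\in C_c^\infty(t_1,t_2)$. Leave $v$ unchanged and add $C\zeta\|\chi\|_{L^1}$ to the cost.
* **(V3)** Add $\theta\chi$ to $\eta$ and recompute $v$. Here $\chi\in C_c^\infty(a,c)$ for some cycle, and $\int\chi=0$ if the cycle is free. The change of $v$ is confined to that cycle.
* **(V4)** Add $\zeta(\chi,\chi')$ to $(v,\eta)$, where $\chi\ge0$ is smooth and supported near a common endpoint of two free parts.

Always $r=\eta'$. Finitely many variations are combined by performing (V2) last. All except (V2) preserve (2.1). After (V2), restoring (2.1) changes $v$ by at most $\zeta\|\chi\|_{L^1}$, and the added term dominates the resulting change of cost. So the origin is a local minimizer for every finite family, and $(v,\eta)(t_2)$ stays fixed.

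First use only (V1) and (V2), for which the cost integral and $y(t_2)$ are smooth in the parameters. The multipliers supplied by Lemma 2.2 for a finite family form a nonempty compact set, which decreases as the family grows. Hence one $\lambda$ serves all families, and $|p|\le C$.

From (V1) we get $\omega=Y_\omega^Tp$, which minimizes $G$. Put $z=(y,p)$ and $\Lambda(v,\eta,r,z)=\min_\omega G$. Then
$$y'=-\Lambda_p,\qquad p'=\Lambda_y,\qquad q:=\Lambda_r=mr-\rho(v,\eta,z),$$
with $\rho$ analytic. From (V2) we get $|\int(\Lambda_\eta\chi+q\chi')|\le C\|\chi\|_{L^1}$, that is,
$$q'=\Lambda_\eta+W,\qquad |W|\le C. \tag{3.2}$$
Thus $r$ and $\omega$ are continuous. By Rolle's theorem $r$ has a zero in $I$, and $\|\Lambda_\eta\|_{L^1}\le C$. Therefore $|r|\le C$, and $r$ and $z$ are $C$-Lipschitz.

Continuity of $r$ and $\omega$ makes families containing (V3) and (V4) of class $C^2$ as well. Only the time $b$ of a mixed cycle needs attention. Near it, the new $v$ is the positive part of a function which is affine in the parameters, is $C^1$ in $t$, and has a simple zero. Both $Y$ and $L$ are continuous across that zero, so the first derivatives with respect to the parameters solve the variational equation without a jump. The coefficients of that equation are continuous in $t$ except at the zero, which is a $C^1$ function of the parameters. These first derivatives are therefore $C^1$.

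We now repeat the argument with all four kinds of variations and fix the resulting $\lambda$. The conclusions above hold for it. Put $\gamma=-\Lambda_v$. Stationarity under (V3) reads
$$\int_a^b\gamma(t)\int_a^t\chi\,ds\,dt+\int_a^cW\chi\,dt=0 .$$
Hence $W$ is Lipschitz on each cycle, $W'=\gamma$ on the free part, and $W=0$ on the sliding part. By (V4), $W(t^+)\ge W(t^-)$ at a common endpoint of two free parts.

Let $X(z)$ be the vector field $(-\Lambda_p,\Lambda_y)$ at $v=\eta=r=0$. At the same arguments define the analytic functions
$$d=\Lambda_\eta+X\rho,\qquad h=Xd-\Lambda_v,\qquad d_j=X^jd,\qquad h_j=X^jh .$$
We evaluate them along $z(t)$ and put
$$S=d+W,\qquad e=|v|+|\eta|+|r| .$$
Since $z'=X(z)+O(e)$, the preceding relations give
$$
\begin{aligned}
&mr'=S+O(e),\qquad \gamma=h-d_1+O(e),\\
&S'=h+O(e)\ \text{ on free parts},\qquad S=d\ \text{ on sliding parts},\\
&S\text{ is continuous on each cycle},\\
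&S(t^+)\ge S(t^-)\ \text{ at a common endpoint of two free parts}.
\end{aligned}\tag{3.3}
$$

Rings of analytic germs are Noetherian. So near any point, each of the sequences $(h_j)$ and $(d_j)$ generates the same ideal as finitely many of its initial terms. By compactness there is a uniform $D\ge1$ such that
$$
\begin{aligned}
&h_j'=h_{j+1}+O(e)\ \ (j<D), & |h_D|&\le C\textstyle\sum_{j<D}|h_j|,\\
&d_j'=d_{j+1}+O(e)\ \ (j\le D), & |d_{D+1}|&\le C\textstyle\sum_{j\le D}|d_j| .
\end{aligned}\tag{3.4}
$$

For a mixed cycle put $\ell=b-a$ and
$$\Gamma=\sup_{0\ne\chi\in C_c^\infty(a,c)}\frac{(\int_a^b\chi)^2}{\int\chi'^2}=\frac{\ell^3}{3}-\frac{\ell^4}{4(c-a)}\ge\frac{\ell^3}{12}.$$
Indeed, $\Gamma=\int_a^b\chi_*$, where $-\chi_*''=\mathbf 1_{(a,b)}$ and $\chi_*(a)=\chi_*(c)=0$. Given $\varepsilon\in(0,1)$, call the cycle *unstable* if
$$\gamma(b)\,\Gamma\ge(1+\varepsilon)\,m(b)\,|\eta(b)| .$$

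**Lemma 3.1.** *If $\delta$ is small in terms of $\varepsilon$, at most $n-1$ cycles are unstable.*

*Proof.* Suppose that $n$ are. On each choose a nearly maximizing $\chi_j$, and use (V3) with $\chi=\sum\theta_j\chi_j$. The changes of $v,\eta,y$ are bounded by $C\|\chi'\|_{L^1}\le C\sqrt\delta\,\|\chi'\|_{L^2}$. So (3.1) gives
$$\Delta\mathcal L=\int_I\big(-\gamma\Delta v+\Lambda_\eta\chi+q\chi'+\tfrac12m\chi'^2\big)dt+O(\delta)\|\chi'\|_{L^2}^2+o(|\theta|^2).$$
On the $j$th cycle the new $v$ is $(\int_{a_j}^t(\eta+\theta_j\chi_j))_+$. The time $b_j$ moves at the rate $\int_{a_j}^{b_j}\chi_j/|\eta(b_j)|$. Therefore
$$\theta^T\mathcal L_{\theta\theta}\theta\le\sum_j\theta_j^2\Big[(1+C\delta)\,m(b_j)\int\chi_j'^2-\frac{\gamma(b_j)}{|\eta(b_j)|}\Big(\int_{a_j}^{b_j}\chi_j\Big)^2\Big].$$
For small $\delta$ this is negative definite on $\mathbb R^n$. That contradicts the index bound of Lemma 2.2, since $y\in\mathbb R^{n-1}$. ∎

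## 4. Counting the cycles

A *block* is a closed subinterval of $(t_1,t_2]$ whose endpoints are tangency times. At each tangency time of a block we have $r\ge0$. Otherwise $\eta>0$ just before that time, and $v$ could not vanish at it. All cycles below lie in blocks.

**Lemma 4.1.** *For small $\delta$, $S$ takes both signs on every cycle. If a mixed cycle has $r(b)\le0$, then $d>0$ somewhere on its sliding part.*

*Proof.* On a cycle, $\int e\le3\int|r|$ and $\int r=0$. If $S\ge0$, integrate the first equation of (3.3) from $a$. If $S\le0$, integrate it from $c$. In both cases $r\ge-C\int|r|$. Hence $\int|r|\le C\delta\int|r|$, so $r\equiv0$, which is impossible.

Similarly, if $r(b)\le0$ and $d\le0$ on $[b,c)$, then $r\le C\int_b^c|r|$ there, while $\int_b^cr=-\eta(b)>0$. This gives the same contradiction. ∎

We introduce two classes of cycles.

* **Class $\mathcal D$:** $d$ has a zero on the sliding part and, if the cycle is mixed, $\varepsilon|S|\le|d(b)|$ on the free part.
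* **Class $\mathcal H$:** $S$ has a zero on the free part and, if the cycle is mixed, $2d(b)\le d<0$ on the sliding part.

By Lemma 4.1, sliding cycles belong to $\mathcal D$ and free cycles to $\mathcal H$.

### Windows

We work in one of three settings:

* **(a)** an arbitrary block, using both sequences $(h_j)$ and $(d_j)$;
* **(b)** a block with all cycles in $\mathcal H$, using only $(h_j)$;
* **(c)** a block with all cycles in $\mathcal D$, using only $(d_j)$.

Fix a tangency time $t_*$ in a block which contains a cycle. Put $h_{-1}=0$ and
$$\mu_j=\max\{|h_{j-1}(t_*)|,\,|d_j(t_*)|\}/j!,\qquad 0\le j\le D,$$
omitting a sequence which is not used.

A distance $\sigma>0$ is *$k$-dominant* if $\mu_k>0$ and $\mu_j\sigma^j\le\varepsilon\mu_k\sigma^k$ for all $j\ne k$. The points of the block on one side of $t_*$ and at $k$-dominant distance from it form an interval, called a *window*. A cycle lies in a window if its closure does.

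In a window we divide $v,\eta,r,S,\gamma,h_j,d_j$ by $\mu_k$. This preserves (3.3), (3.4) and the definitions of the classes and of instability. We then put
$$P(t)=(t-t_*)^k,\qquad \alpha=h_{k-1}(t_*)/k!,\qquad \beta=d_k(t_*)/k!,$$
setting the coefficient of an unused sequence to zero. Thus $\max(|\alpha|,|\beta|)=1$.

**Lemma 4.2.** *Let $\delta\le\delta(\varepsilon)$, where $\delta(\varepsilon)\le\varepsilon$ is small enough. Then the $\mu_j$ are not all zero.*

*Let $t$ belong to the closure of a cycle lying in a window. In settings (a) and (c), suppose that $t$ is not interior to a free part. In setting (b), suppose that $t$ is the end of a free part farther from $t_*$. Put $\sigma=|t-t_*|$. On the interval $J$ between $t_*$ and $t$, the sequences in use satisfy*
$$h=\alpha P'+O(\varepsilon\sigma^{k-1}),\qquad d=\beta P+O(\varepsilon\sigma^k),\qquad d_1=\beta P'+O(\varepsilon\sigma^{k-1}). \tag{4.1}$$
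*In setting (a), also $e=O(\sigma^{k+1})$ and $\gamma=(\alpha-\beta)P'+O(\varepsilon\sigma^{k-1})$ on $J$.*

*Proof.* Let $\Xi$ be the vector of those functions $\sigma^jh_{j-1}$ and $\sigma^jd_j$, $j\le D$, which are in use. In the variable $(\,\cdot-t_*)/\sigma$, (3.4) becomes
$$\Xi'=\mathcal N\Xi+O\big(\sigma(|\Xi|+e)\big),$$
where $\mathcal N$ is the nilpotent shift on each sequence (the entry $h_{-1}$ is left out).

Each free part meeting $J$ is contained in $J$. On it, $S$ has a zero or ends with the value $d(b)$. In setting (b), each sliding part of positive length in $J$ is preceded by its free part in $J$. By (3.3) and the definitions of the classes,
$$|S|\le K\big(\sup_J|\Xi|+\sigma\sup_Je\big)$$
on the cycles within $J$. Here $K=C$ in (a) and (b), and $K=1/\varepsilon$ in (c).

Outside the cycles $r'=0$ almost everywhere. Since $J$ contains two tangency times, $r$ has a zero in $J$. For small $\delta$ it follows that $\sup_Je\le CK\sigma\sup_J|\Xi|$.

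Consequently $\Xi$ differs from the solution of $\Xi'=\mathcal N\Xi$ with the same initial value by at most $CK\sigma|\Xi(t_*)|$. Take $CK\delta\le\varepsilon$ and discard the nondominant Taylor terms. This gives all the estimates.

The same bounds hold for any interval between $t_*$ and another tangency time. If all $\mu_j$ vanished, they would give $e\equiv0$ on the block, which contains a cycle. ∎

**Lemma 4.3.** *For every $\nu$ there is a number $N(\nu,\varepsilon,D)$ with the following property. In each setting, a block with at least that many cycles has a window, for some $t_*$, in which $\nu$ cycles lie.*

*Proof.* Take $2\cdot4^j$ left endpoints of cycles. Keep those in the most populated quarter of their convex hull, and perform this step $j$ times. Let $t_*$ be a remaining point. In each of the nested sets choose a point farthest from $t_*$. This gives $j+1$ positive distances, each at most half the preceding one.

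At a distance which is not dominant for any $k$, two of the nonzero terms $\mu_i\sigma^i$ have a ratio between $\varepsilon$ and $1/\varepsilon$. This can occur for at most $(D+1)^2(1+2\log_2(1/\varepsilon))$ of our distances. There are at most $2(D+1)$ windows. For large $j$, one of them contains $\nu+1$ of the chosen points, and hence $\nu$ cycles. ∎

### Limits of free parts

The next two lemmas are proved by contradiction. Consider a sequence of minimizers with $\varepsilon\to0$ and $\delta\le\delta(\varepsilon)$. For each take a free part $(a,b)$ of a cycle lying in a window of setting (a) or (b). Put
$$\ell=b-a,\qquad \sigma=\max(|a-t_*|,|b-t_*|),\qquad A=\sup_{(a,b)}|S|+\ell\sigma^{k-1},\qquad t=a+\ell\tau .$$
Along a subsequence, $k$ is fixed and $\alpha,\beta$ converge; we keep these letters for the limits. We may also assume that $\ell\sigma^{k-1}/A\to\kappa\in[0,1]$, and that $(t-t_*)/\sigma$ tends to an affine function $\psi(\tau)$. This function has no zero in $(0,1)$.

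On a free part $r$ has a zero, so $e=O(\ell A)$ there. By (3.3) and (4.1), along a further subsequence $S/A\to\hat S$ uniformly and $m(b)\eta/(A\ell^2)\to\hat\eta$ in $C^1[0,1]$. The limits satisfy
$$
\begin{gathered}
\hat\eta''=\hat S,\qquad \hat S'=\kappa k\alpha\psi^{k-1},\qquad \sup|\hat S|+\kappa=1,\\
\hat\eta(0)=0,\qquad \hat\eta'(0)\ge0,\qquad \int_0^1\hat\eta=0,\qquad \hat\eta(1)\le0 .
\end{gathered}\tag{4.2}
$$
For $k=0$ we have $\alpha=0$ and $\hat S'=0$. In all cases $\hat S$ is constant or strictly monotone, and $\hat S\equiv0$ requires $\alpha=0$. Integration by parts gives
$$
\begin{gathered}
\hat\eta(1)=\int_0^1\hat S\,\tau(1-\tau)\,d\tau,\qquad
\hat\eta'(0)+2\hat\eta(1)=\int_0^1\hat S'\tau(1-\tau)^2d\tau,\\
\hat\eta'(1)-4\hat\eta(1)=\int_0^1\hat S'\tau^2(1-\tau)\,d\tau .
\end{gathered}\tag{4.3}
$$

Suppose that $\hat S\not\equiv0$. By (4.2), $\hat\eta'$ is negative somewhere, and hence so is $\hat S$. We obtain two facts.

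* **(F1)** If $\hat S(1)\le0$, then $\hat\eta'(1)<0$. Indeed, $\hat S$ cannot pass from negative to positive values, so $\hat\eta'$ attains its minimum at an endpoint.
* **(F2)** If $\hat S(1)\ge0$, then $\hat S$ is strictly increasing and $\hat S(0)<0$.

**Lemma 4.4.** *Let $\varepsilon$ be small and $\delta\le\delta(\varepsilon)$. In a window of setting (a) or (b) with $|\alpha|=1$, no cycle of class $\mathcal H$ is followed by another cycle lying in that window.*

*Proof.* Take a sequence of counterexamples and pass to the limit above. Since $|\alpha|=1$, we have $\hat S\not\equiv0$.

If the cycles are mixed, then $\hat S(1)\le0$, so eventually $r(b)<0$ by (F1). By Lemma 4.1, $d>0$ somewhere on the sliding part. This contradicts the definition of $\mathcal H$.

If the cycles are free, then $\hat\eta(1)=0$ and $\hat\eta'(1)\ge0$. By (F1) and (F2), $\hat S(1)>0$ and $\hat S$ is strictly increasing. Hence $\alpha P'>0$ on the window, and $\hat\eta'(1)>0$ by (4.3). So eventually $r(b)>0$, and a new free part starts at $b$ with $S(b^+)\ge S(b^-)>0$. Its cycle also lies in the window.

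The limit $\hat S$ of these new free parts is nonzero, nondecreasing, and nonnegative at $0$. This contradicts (F2). ∎

**Lemma 4.5.** *Let $\varepsilon$ be small and $\delta\le\delta(\varepsilon)$. Every cycle lying in a window of setting (a) is unstable or belongs to $\mathcal D\cup\mathcal H$.*

*Proof.* Take a sequence of counterexamples. They are mixed cycles. We distinguish three cases for the limit.

*Case 1: $\hat S\equiv0$.* Then $\kappa=1$, $\alpha=0$ and $|\beta|=1$. Put $s=|b-t_*|$. By (4.1), $|d(b)|=(1+o(1))s^k$. On the other hand $d(b)=o(A)=o(\sigma^k)$. Hence $k\ge1$ and $s/\sigma\to0$. It follows that $t_*>c$ and $\ell/s\to\infty$.

Applying (4.1) at each point of the sliding part shows that $d$ keeps one sign there and $|d|\le2|d(b)|$. If $d<0$, Lemma 4.1 gives a zero of $S$ on the free part, so the cycle is in $\mathcal H$. If $d>0$, then $\beta P'<0$, and Lemma 4.2 gives
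$$\gamma(b)=(k+o(1))s^{k-1},\qquad |\eta(b)|\le s\sup_{[b,c]}|r|\le Cs^{k+2}.$$
Since $\Gamma\ge\ell^3/12$ and $\ell/s\to\infty$, the cycle is eventually unstable.

*Case 2: $\hat S(1)<0$.* Eventually $d(b)<0$, and $r(b)<0$ by (F1). By Lemma 4.1, $d$ has a zero on the sliding part. Moreover $\sup_{(a,b)}|S|/|d(b)|$ stays bounded. So the cycle is eventually in $\mathcal D$.

*Case 3: $\hat S\not\equiv0$ and $\hat S(1)\ge0$.* By (F2), $\hat S$ is strictly increasing, so $\kappa>0$ and $k\ge1$. We may assume that $(c-a)/\ell\to T\in[1,\infty]$. Then $\psi$ has no zero in $(0,T)$.

By Lemma 4.2 and (3.3), the convergence extends to bounded ranges of $\tau$ in the whole cycle. There $d/A\to\hat d$ and $\ell\gamma/A\to\hat\gamma$, with $\hat d(1)=\hat S(1)$ and
$$\hat d'=\kappa k\beta\psi^{k-1},\qquad \psi'\hat d=\kappa\beta\psi^k,\qquad \hat\gamma=\kappa k(\alpha-\beta)\psi^{k-1}.$$
The middle identity follows from (4.1) because $\psi'=\lim\ell/\sigma$. Thus $\psi\hat d'=k\psi'\hat d$, and $\hat d$ is a constant multiple of $\psi^k$. In particular, $\hat d\ge0$ if $T>1$.

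We have $\hat S=\hat d-\int_\tau^1\hat\gamma$ on $[0,1]$, and $\hat S=\hat d$ afterwards. Therefore
$$\psi\hat S'-k\psi'\hat S=\psi(1)\hat\gamma(1)\,\mathbf 1_{(0,1)}. \tag{4.4}$$
To show that the cycles are eventually unstable, it suffices to prove
$$\hat\gamma(1)\,\hat\Gamma>|\hat\eta(1)|,\qquad \hat\Gamma=\tfrac13-\tfrac1{4T}. \tag{4.5}$$

Let $T=\infty$. Then $|\psi|$ is nondecreasing. Since $\hat S(0)<0\le\hat d$, the function $\hat\gamma$ is positive on $(0,1]$ and nondecreasing. Hence $-\hat S\le\hat\gamma(1)(1-\tau)$ on $[0,1]$. The first identity in (4.3) gives $|\hat\eta(1)|\le\hat\gamma(1)/12$, which proves (4.5).

Let $T<\infty$. Then $\hat\eta(T)=0$, and $\hat\eta'(0)>0$ by (4.3). We also have $\hat\eta'(T)>0$. Indeed, $\hat\eta'$ first decreases and then is nondecreasing. If $\hat\eta'(T)\le0$, then $\hat\eta$ would rise and then fall to zero, contradicting $\int_0^1\hat\eta=0$.

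Now apply the generator of the scaling symmetry, which is a translation when $\psi'=0$:
$$\varphi=\psi\hat\eta'-(k+2)\psi'\hat\eta .$$
This function is $C^1$, and $\varphi''$ is the left side of (4.4). By (4.2), $\int_0^1\varphi=\psi(1)\hat\eta(1)$.

Let $-\chi''=\mathbf 1_{(0,1)}$ with $\chi(0)=\chi(T)=0$. Then $\int_0^1\chi=\hat\Gamma$ and $\chi'(0)>0>\chi'(T)$. Multiplying (4.4) by $\chi$ and integrating by parts twice gives
$$\psi(1)\big(\hat\gamma(1)\hat\Gamma-|\hat\eta(1)|\big)=\psi(0)\,\hat\eta'(0)\,\chi'(0)+\psi(T)\,\hat\eta'(T)\,|\chi'(T)| .$$
The function $\psi$ keeps one sign on $[0,T]$ and does not vanish at both ends. This proves (4.5). ∎

### Proofs of Proposition 2.3 and Theorem 1.1

Fix a small $\varepsilon$, and then $\delta$, so that all the lemmas hold. We bound the number of cycles in three kinds of blocks.

1. *All cycles are in $\mathcal D$.* In setting (c), $|\beta|=1$. By (4.1), $d$ has no zero on the sliding part of a cycle lying in a window. So no cycle lies in a window, and Lemma 4.3 gives a bound $N_1$.

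2. *All cycles are in $\mathcal H$.* In setting (b), $|\alpha|=1$. By Lemma 4.4, no window contains two cycles. Lemma 4.3 gives a bound $N_2$.

3. *No cycle is unstable.* Use setting (a). By Lemma 4.5, the cycles lying in a window belong to $\mathcal D\cup\mathcal H$. If $|\beta|=1$, none is in $\mathcal D$ by (4.1), so there are at most $N_2$. If $|\alpha|=1$, all except possibly the last are in $\mathcal D$ by Lemma 4.4, so there are at most $N_1+1$. Lemma 4.3 gives a bound $N_3$.

Any finite collection of cycles not starting at $t_1$ lies in a block. By Lemma 3.1, $I$ therefore contains at most $n(N_3+1)$ cycles. This proves Proposition 2.3.

The complement of the cycles now consists of a bounded number of points and intervals. On those intervals $v=\eta=r=0$ and $z'=X(z)$, and $u$ is an analytic function of the bounded variable $z$. So the holomorphic extension holds on arcs of the fourth mode too. Summing over the partition of $[t_0,t_f]$ proves Theorem 1.1. ∎

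## 5. Control approximation and state constraints

**Corollary 5.1.** *Under the assumptions of Theorem 1.1, for every $j\ge C$ there is a control $u_j$ which is a polynomial of degree at most $j$ on each of at most $N$ intervals and satisfies*
$$\|u_j-u\|_{L^\infty}+|\bar F(u_j)-\bar F(u)|\le C\exp(-j/C).$$

*Proof.* On each arc, the holomorphic extension gives uniform geometric convergence of the Chebyshev series of $u$. Apply Lemma 2.1. ∎

Suppose that a global minimizer obeys the bounds of the theorem and that the system is integrated exactly. Then $O(\log(1/\mathrm{tol}))$ control parameters, including the breakpoints, suffice to approximate the optimal value within $\mathrm{tol}$.

The count also applies to a classical state constraint of order two.

**Corollary 5.2.** *Consider $x'=f(x)+B(x)u$ with one state constraint $g(x)\ge0$. Let the data be analytic and $L$ as in (H1). Assume that $g_xB\equiv0$, and that $(g_xf)_xB\ne0$ wherever $g=g_xf=0$. For normal Pontryagin extremals on $[t_0,t_f]$ whose state and adjoint variable stay in a fixed compact set, the number of components of $\{t:g(x(t))>0\}$ is uniformly bounded.*

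*Proof.* At interior contact times $g=g_xf=0$. Near such points use coordinates $v=g$, $\eta=g_xf$ and $y$, with the control $r=\eta'$. The maximum principle gives (3.2) and $dW=\gamma\,dt+d\nu$, where $\nu\ge0$ is supported on the contact set. So (3.3) and (3.4) hold, and all cycles are free. Step 2 above applies, since it does not use Lemma 3.1. ∎

## 6. Examples

**Example 1.** In the mass–spring model with Coulomb–Stribeck friction of [1], $g=x_2-v_{dr}$ and the control acts through $x_3'=u$. On $\Sigma$, $g_x(f^1-f^2)$ is a positive constant and $(g_xf^i)_xB=1$. Theorem 1.1 applies when the bound on $u$ is replaced by a quadratic cost and the endpoint constraint is penalized.

**Example 2.** For the racing car of [1, 13], the switching function is the lateral velocity. Its derivative in the two modes is $\pm F_0-sv_\parallel^2$. Here $F_0>0$ is the friction force, $s$ is the steering input, and $v_\parallel$ is the longitudinal velocity.

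The two expressions differ by $2F_0$. At a tangency point $sv_\parallel^2=\pm F_0$, so the derivative with respect to $s$ is nonzero. Corollary 1.2 applies when the input bounds are replaced by a penalty on the input rates and the endpoint constraints are penalized. Every locally optimal maneuver then has finitely many phases of drift.

**Example 3.** First order conditions give no uniform bound. Let $v'=\eta$ for $v>0$, let $v'=1$ for $v<0$, and let $\eta'=u$. Take $L=\frac12u^2+d\eta-v$, where $d>0$ is a constant state. Then (3.3) reads $u'=S$, with $S'=1$ on free parts and $S=d$ on sliding parts.

The free part $v=t^2(3d-t)(5d-t)/24$ on $[0,3d]$, followed by a sliding part of length $3d/2$, repeats periodically and satisfies these equations. Its period tends to zero with $d$, while all variables stay bounded.

**Example 4.** The theorem fails if the control first appears in $g'''$. On $[0,2]$ take
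$$g=x_1,\quad f^1=(1,x_3,0),\quad f^2=(x_2,x_3,0),\quad B=e_3,$$
$$L=\tfrac12u^2+720x_1-Kx_2,\qquad \phi=Kx_1 .$$
Hypotheses (H1) and (H2) hold.

We recall the solution of Robbins [10]. Let $\varrho\in(0,1/3)$ be a root of $1-5\varrho^2-11\varrho^3-11\varrho^4-5\varrho^5+\varrho^7$, and put
$$c_0=\frac3{2+5\varrho^2+2\varrho^4},\qquad c_1=(\varrho^4-1)c_0-1,\qquad Q(\tau)=\tau^2(1-\tau)^2(\tau^2+c_1\tau+c_0).$$
Then $-5/2<c_1<-2$ and $Q>0$ on $(0,1)$. Substitution gives $Q^{(i)}(1)=\varrho^{6-i}Q^{(i)}(0)$ for $i\le4$, and $Q^{(5)}(1)>\varrho Q^{(5)}(0)$.

On consecutive intervals of lengths $\varrho^j$, $j\ge0$, let $v_*$ be $\varrho^{6j}Q$ of the normalized time. Let $v_*=0$ afterwards. Then $v_*\in C^4$ and $v_*^{(6)}=720-\nu$, where $\nu\ge0$ is a finite measure supported on the zeros of $v_*$.

Take $x_0=(v_*,v_*',v_*'')(0)$ and $u_*=v_*'''$. For any control we have $x_1\ge0$ and $x_1'=x_2+\xi$ with $\xi\ge0$. Put $\tilde v=x_1-\int_0^t\xi$. Three integrations by parts give
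$$\bar F(u)-\bar F(u_*)=\tfrac12\|u-u_*\|_{L^2}^2+720\int(x_1-\tilde v)\,dt+\int\tilde v\,d\nu+K\int\xi\,dt .$$
Since $x_1\ge\tilde v\ge-\int_0^2\xi$, the control $u_*$ is the unique minimizer when $K$ exceeds the mass of $\nu$. Its trajectory has infinitely many isolated contacts with $\Sigma$, and $u_*''$ jumps at each interior one.

## 7. Conclusions

Under (H1)–(H3), every locally optimal trajectory consists of finitely many analytic arcs, and their number is uniformly bounded for trajectories in a compact set and controls bounded in $L^2$. Second order information is needed for the uniform bound, and finiteness fails when the control enters one derivative later.

The theorem concerns minimizers only. It gives neither a minimal dwell time nor a bound for the intermediate iterates of an algorithm. Pointwise control bounds and intersecting switching surfaces are not covered.

## References

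1. R. Pytlak and D. Suski, *Numerical procedure for optimal control of hybrid systems with sliding modes, Part II*, arXiv:2101.07861.
2. R. Pytlak and D. Suski, *Algorithms for optimal control of hybrid systems with sliding motion*, arXiv:2101.04754.
3. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
4. A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, *Finite elements with switch detection for direct optimal control of nonsmooth systems*, arXiv:2205.05337.
5. G. Barles, A. Briani and E. Trélat, *Value function for regional control problems via dynamic programming and Pontryagin maximum principle*, arXiv:1605.04079.
6. M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, *Regularization of chattering phenomena via bounded variation control*, arXiv:1303.5796.
7. H. J. Sussmann, *Bounds on the number of switchings for trajectories of piecewise analytic vector fields*, J. Differential Equations 43 (1982).
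8. L. Q. Thuan and K. Camlibel, *On the existence, uniqueness and nature of Carathéodory and Filippov solutions for bimodal piecewise affine dynamical systems*, arXiv:1204.4874.
9. F. Albrecht and I. D. Berg, *Geodesics in Euclidean space with analytic obstacle*, Proc. Amer. Math. Soc. 113 (1991).
10. H. M. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. 31 (1980).
11. A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, in Nonlinear Controllability and Optimal Control, Dekker, 1990.
12. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.
13. D. E. Stewart and M. Anitescu, *Optimal control of systems with discontinuous differential equations*, Numer. Math. 114 (2010).
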